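# Global convergence of a k-step iterative process for a class of concave conservative problems: a two-step criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the $k$-step Newton method with frozen derivative converges from every starting point. We consider Dirichlet problems $x''+\phi(t,x)=0$ on $[0,1]$, with $\phi$ concave in $x$ and $\sup\phi_x<\pi^2$, and finite systems whose Jacobian is isotone and has a positive, uniformly bounded inverse. In both cases the method is globally convergent for every $k$ if and only if the two-step method has no fixed point other than the solution.

For $x''=\lambda e^x$, $x(0)=x(1)=0$, $\lambda>0$, this criterion holds exactly below a threshold $\lambda^*\in(4\pi^2,160]$. For $\lambda\ge\lambda^*$ and the starting function $\lambda t(t-1)/2$, every odd $k$ converges to the solution, whereas all even $k$ converge to one function that is not a solution. For convex scalar equations with positive derivative, we determine all possible sets of globally convergent $k$ and the optimal condition on the slopes for each $k$.

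**Keywords:** Nonlinear equations, frozen derivative, global convergence, extraneous fixed points, conservative systems.

**Mathematics Subject Classification:** 65J15, 65H10, 65L10, 47H07.

## 1 Introduction

A particle that moves without friction between two prescribed positions is described by the conservative problem

$$x''(t)+\phi(t,x(t))=0,\qquad x(0)=A,\quad x(1)=B, \tag{1}$$

where we allow the force to depend on $t$. Through the Green function, (1) becomes an equation $F(x)=0$ in $C[0,1]$. After discretization it becomes an equation of the same form in $\mathbb R^N$.

The expensive part of Newton's method for such equations is the treatment of $F'$. It is therefore common to use each derivative $k$ times:

$$x_n^{(0)}=x_n,\qquad x_n^{(j)}=x_n^{(j-1)}-F'(x_n)^{-1}F(x_n^{(j-1)})\quad(1\le j\le k),\qquad x_{n+1}=x_n^{(k)}. \tag{2}$$

This process, of order $k+1$, goes back to Traub [16] and Shamanskii [14].

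Its convergence can be studied locally, semilocally or globally. Hernández-Verón, Martínez and Teruel [9] carry out the semilocal study. They describe starting points from which the solution is accessible for a given $k$, and choose $k$ by efficiency. Their example is $x''=e^x$, started at $t(t-1)/2$.

For that example Newton's method ($k=1$) converges from *every* starting function, because of convexity. Results of this type come from the work of Baluev [3] and Kalaba [11]; see also [12, §13.3]. For processes that reuse the derivative, monotone convergence is known when the starting point satisfies a sign condition such as $F(x_0)\ge0$; see Wolfe [19] and Potra [13]. Arbitrary starting points can be treated in minimization problems if the steps are regularized [7].

The unmodified process (2) faces an obstruction that Newton's method does not. It may have *extraneous fixed points* [17], that is, points with $x_{n+1}=x_n$ and $F(x_n)\ne0$. These have been studied mainly for polynomials in one variable; see [2, 4].

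Our question is the global counterpart of the accessibility study in [9]. **For which problems is the solution accessible from every point, whatever the number of steps?** We have not found this question in the literature. For the classes of problems defined in Section 2, we show that the only obstruction, for all $k$ at once, is an extraneous fixed point for $k=2$.

The statement recalls Coppel's theorem [5], by which all orbits of a continuous self-map of a compact interval converge if it has no 2-cycle. Here, however, the space may be infinite-dimensional, and the maps for different $k$ are not iterates of one map.

Section 2 contains the criterion. Section 3 shows how accessibility depends on the parity of $k$ and gives optimal conditions on the slopes. Section 4 treats $x''=\lambda e^x$ and its finite difference scheme.

## 2 Global convergence

We consider problem (1) under the following conditions.

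- **(C₁)** $\phi$ and $\phi_x$ are continuous on $(0,1)\times\mathbb R$ and bounded on bounded subsets.
- **(C₂)** $\phi(t,\cdot)$ is concave for every $t$.
- **(C₃)** $-\phi_x\ge q_0$ for some constant $q_0>-\pi^2$.

A convex force is reduced to this case by $x\mapsto-x$. The energy of (1) is strictly convex and coercive, so there is a unique solution $x^*$. We apply (2) in $C[0,1]$, with the max-norm, to

$$[F(x)](t)=x(t)-\int_0^1G(t,s)\phi(s,x(s))\,ds-(1-t)A-tB,$$

where $G(t,s)=\min(t,s)(1-\max(t,s))$.

We also consider $C^1$ maps $F:\mathbb R^N\to\mathbb R^N$ under the following conditions, in which inequalities are entrywise.

- **(D₁)** $x\le y$ implies $F'(x)\le F'(y)$.
- **(D₂)** Every $F'(x)$ has an inverse with strictly positive entries, and $\sup_x\|F'(x)^{-1}\|<\infty$.

By Hadamard's theorem [12, 5.3.10], such an $F$ is a homeomorphism of $\mathbb R^N$ and so has a unique zero $x^*$.

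We call (2) *globally convergent* if $x_n\to x^*$ for every $x_0$.

**Theorem 1** *Assume (C₁)–(C₃), or (D₁)–(D₂). The following statements are equivalent.*

*(a) The two-step process has no extraneous fixed point.*

*(b) The two-step process has no extraneous fixed point $z\le x^*$.*

*(c) Process (2) is globally convergent for some even $k$.*

*(d) Process (2) is globally convergent for every $k\ge1$, and also when the number of steps changes arbitrarily from one iteration to the next.*

The proof encloses the iterates for all $k$ in one sequence of order intervals. We first construct that sequence.

### 2.1 Recurrence relations

We work with the errors $y=x-x^*$ and treat both settings together.

For (1), let $\mathcal D$ be the space of $y\in C[0,1]\cap C^2(0,1)$ with $y(0)=y(1)=0$ and $y''$ bounded. Put

$$Ly=-y'',\quad f(y)=\phi(\cdot,x^*)-\phi(\cdot,x^*+y),\quad p(y)=-\phi_x(\cdot,x^*+y),\quad \omega(t)=\sin\pi t,$$

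where $p(y)$ acts by multiplication. For systems, put

$$\mathcal D=\mathbb R^N,\quad L=0,\quad f(y)=F(x^*+y),\quad p(y)=F'(x^*+y),\quad\omega=\mathbf 1.$$

Here $\mathbf 1$ denotes the vector, or the function, identically equal to one.

Let $\Gamma_a=(L+p(a))^{-1}$, with values in $\mathcal D$. A step with the derivative frozen at $x^*+a$, and a complete iteration of (2), act on errors by

$$T_ay=\Gamma_a[p(a)y-f(y)],\qquad S_ka=T_a^{\,k}a .$$

Note that $f(0)=0$ and $T_a0=0$.

**Lemma 2** *The operators $\Gamma_a$ exist, and there are constants $c,C>0$ such that:*

*i) If $y\le z$, then $p(y)\le p(z)$ and $p(y)(z-y)\le f(z)-f(y)\le p(z)(z-y)$.*

*ii) If $a\le b$, then $\Gamma_a\ge\Gamma_b\ge0$. Moreover, $|\Gamma_ah|\le C\|h\|\omega$ for all $a$ and $h$.*

*iii) If $v\in\mathcal D$ and $(L+p(0))v\ge0$, then $v\ge c\|v\|\omega$.*

*iv) The maps $(a,y)\mapsto T_ay$ and $a\mapsto\Gamma_a\mathbf 1$ are completely continuous. Also $\|T_ay\|\le\|y\|/2$ when $\|a\|$ and $\|y\|$ are small.*

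**Proof:** Item i) follows by integrating $p$ along the segment from $y$ to $z$. Once positivity is known, the monotonicity in ii) follows from

$$\Gamma_a-\Gamma_b=\Gamma_a(p(b)-p(a))\Gamma_b. \tag{3}$$

For systems, the other assertions are immediate from (D₂) and the continuity of $F'$.

For (1), let $q\ge q_0$ be bounded and continuous on $(0,1)$. By Wirtinger's inequality, a nonzero solution of $-v''+qv=0$ has at most one zero in $[0,1]$. Hence the Green function $G_q$ of $L+q$ exists and lies between two positive multiples of $G$. The resolvent identity gives $G_q\le G_{q_0}$. Items ii) and iii) now follow from

$$t(1-t)\,s(1-s)\le G(t,s)\le\min\{t(1-t),\,s(1-s)\}.$$

The $\Gamma_a$ are also uniformly bounded from $L^1$ to $C[0,1]$. Thus (3) and dominated convergence give the continuity in iv). On bounded sets the images have bounded second derivatives, which gives compactness. Finally,

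$$p(a)y-f(y)=y\int_0^1\big(p(a)-p(\theta y)\big)\,d\theta,$$

and the integral tends to $0$ in $L^1$ as $(a,y)\to0$. □

For $v\in\mathcal D$ define

$$Q(a,y,v)=Lv+f(y)+p(a)(v-y),\qquad\text{so that}\qquad v-T_ay=\Gamma_aQ(a,y,v). \tag{4}$$

We call $(\ell,u)\in\mathcal D^2$ a *bracket* if $\ell\le0\le u$ and

$$\rho^+:=Q(\ell,\ell,u)\ge0,\qquad \rho^-:=-Q(\ell,u,\ell)\ge0 .$$

This adapts the idea of coupled upper and lower solutions [8] to a derivative that moves with the iteration. A bracket is *exact* if $\rho^+=\rho^-=0$, that is, if $u=T_\ell\ell$ and $\ell=T_\ell u$.

By Lemma 2 i) and ii),

$$\ell\le0\le u\quad\Longrightarrow\quad p(\ell)u-f(u)\le0\le p(\ell)\ell-f(\ell)\quad\Longrightarrow\quad T_\ell u\le0\le T_\ell\ell. \tag{5}$$

So the exact brackets are precisely the pairs $(\ell,T_\ell\ell)$ with $S_2\ell=\ell\le0$.

Given a bracket $(\ell_0,u_0)$, we define

$$u_{m+1}=u_m-\Gamma_{u_0}\rho_m^+,\qquad \ell_{m+1}=\ell_m+\Gamma_{u_0}\rho_m^-, \tag{6}$$

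where $\rho_m^\pm$ correspond to $(\ell_m,u_m)$. We write $[\ell,u]=\{y:\ell\le y\le u\}$.

**Lemma 3** *The pairs (6) are brackets, the intervals $[\ell_m,u_m]$ are nested, and*

$$a,y\in[\ell_m,u_m]\quad\Longrightarrow\quad T_ay\in[\ell_{m+1},u_{m+1}]. \tag{7}$$

*In particular, every $S_k$ maps $[\ell_m,u_m]$ into $[\ell_{m+1},u_{m+1}]$. The pairs converge in norm to an exact bracket.*

**Proof:** Suppose that $(\ell,u)=(\ell_m,u_m)$ is a bracket with $u\le u_0$, and denote the next pair by $(\hat\ell,\hat u)$. Put $\xi=u-\hat u\ge0$, $\eta=\hat\ell-\ell\ge0$ and $K=p(u_0)$.

For $a,y\in[\ell,u]$, Lemma 2 i) gives

$$f(y)+p(a)(u-y)\ge f(\ell)+p(\ell)(y-\ell)+p(\ell)(u-y),$$

$$f(y)-p(a)(y-\ell)\le f(u)-p(\ell)(u-y)-p(\ell)(y-\ell).$$

These inequalities say that $Q(a,y,u)\ge\rho_m^+$ and $Q(a,y,\ell)\le-\rho_m^-$. Since $\Gamma_a\ge\Gamma_{u_0}$, (4) yields $u-T_ay\ge\xi$ and $T_ay-\ell\ge\eta$. This is (7). Taking $a=y=0$ shows that $\hat\ell\le0\le\hat u$.

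Using $L\xi=\rho_m^+-K\xi$ and $L\eta=\rho_m^--K\eta$, we compute

$$\rho_{m+1}^+=[f(\hat\ell)-f(\ell)-p(\ell)\eta]+(K-p(\ell))\xi+(p(\hat\ell)-p(\ell))(\hat u-\hat\ell),$$

$$\rho_{m+1}^-=[f(u)-f(\hat u)-p(\ell)\xi]+(K-p(\ell))\eta+(p(\hat\ell)-p(\ell))(\hat u-\hat\ell).$$

Each of the six terms is nonnegative by Lemma 2 i). Hence $(\hat\ell,\hat u)$ is a bracket.

Finally, (6) can be written as

$$u_{m+1}=\Gamma_{u_0}[Ku_m-f(\ell_m)-p(\ell_m)(u_m-\ell_m)],$$

$$\ell_{m+1}=\Gamma_{u_0}[K\ell_m-f(u_m)+p(\ell_m)(u_m-\ell_m)].$$

The expressions in square brackets are uniformly bounded. Both sequences are therefore relatively compact and, being monotone, converge in norm. Passing to the limit by dominated convergence, we find that the limits belong to $\mathcal D$ and satisfy $\rho^\pm=0$. □

### 2.2 Main result

It remains to place an arbitrary orbit inside a bracket. Since $f$ may grow arbitrarily fast, we do not construct large brackets directly. We obtain them from the absence of extraneous fixed points, by a degree argument of the kind used by Dancer and Hess [6].

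We use the fixed point index for completely continuous self-maps of a closed cone [1, §11]. On a bounded, relatively open set with no fixed point on its boundary, the index has the following properties:

- It equals $1$ for a constant map with value in the set.
- It equals $0$ if the set contains no fixed point.
- It is unchanged on passing to an open subset that contains all the fixed points in the set.
- It is invariant under completely continuous homotopies without fixed points on the boundary.

**Lemma 4** *If $(0,0)$ is the only exact bracket, then for every $M>0$ there is a bracket with $\ell\le-M\omega$ and $u\ge M\omega$.*

**Proof:** Consider the cone of all pairs $\ell\le0\le u$ in $C[0,1]^2$, or in $(\mathbb R^N)^2$, with norm $\max(\|\ell\|,\|u\|)$. For $\tau\ge0$ put

$$\Psi_\tau(\ell,u)=\big(T_\ell u-\tau\Gamma_\ell\mathbf 1,\;T_\ell\ell+\tau\Gamma_\ell\mathbf 1\big).$$

By (5) and Lemma 2, this is a completely continuous homotopy of self-maps of the cone.

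The only fixed point of $\Psi_0$ is the origin. By Lemma 2 iv), the homotopy $\theta\Psi_0$, $0\le\theta\le1$, shows that $\Psi_0$ has index $1$ on small balls. Hence it has index $1$ on the ball of any radius $R$.

For large $\tau$, the map $\Psi_\tau$ has no fixed point in that closed ball, because its second component is at least $\tau\Gamma_0\mathbf 1$. Consequently, for some $\tau>0$, it has a fixed point $(\ell,u)$ of norm exactly $R$. By (4), $\rho^+=\rho^-=\tau\mathbf 1$, so this pair is a bracket.

Adding the two fixed point equations gives $\ell+u=T_\ell u+T_\ell\ell$. By (5),

$$0\le u\le-\ell+T_\ell\ell,\qquad 0\le-\ell\le u-T_\ell u .$$

The first inequality shows that $u$ stays bounded if $\ell$ does. The second shows the converse, because $T_\ell u$ is bounded for bounded $u$, uniformly in $\ell\le0$. This last fact follows from Lemma 2 ii), since $q_0\le p(\ell)\le p(0)$ for (1), and $\Gamma_\ell p(\ell)=I$ for systems. Therefore *both* $\|\ell\|$ and $\|u\|$ tend to infinity with $R$.

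Again by (5),

$$(L+p(0))u\ge(L+p(\ell))u=p(\ell)\ell-f(\ell)+\tau\mathbf 1\ge0,$$

$$(L+p(0))(-\ell)\ge(L+p(\ell))(-\ell)=f(u)-p(\ell)u+\tau\mathbf 1\ge0 .$$

Lemma 2 iii) gives $u\ge c\|u\|\omega$ and $-\ell\ge c\|\ell\|\omega$. It suffices to take $R$ large. □

**Proof of Theorem 1:** The implications (d)⇒(c) and (a)⇒(b) are trivial. If $T_a^2a=a$, then $T_a^ka=a$ for every even $k$. This proves (c)⇒(a).

Assume (b), so that $(0,0)$ is the only exact bracket. Let $a_{n+1}=S_{k_n}a_n$, with $a_0$ and the integers $k_n\ge1$ arbitrary. By Lemma 2 ii), $|a_1|\le M\omega$ for some $M$. Lemma 4 provides a bracket with $a_1\in[\ell_0,u_0]$.

By Lemma 3, $a_{n+1}\in[\ell_n,u_n]$ for all $n$, and $(\ell_n,u_n)$ converges to an exact bracket. That bracket is $(0,0)$, so $a_n\to0$. This proves (d). □

## 3 On the accessibility of the iterative process

### 3.1 Even and odd numbers of steps

We now describe what happens when the criterion fails. For problem (1) we add the following condition.

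- **(C₄)** $\phi(t,x)+q_0x\le C_0$ for some constant $C_0$, with $q_0$ as in (C₃).

Let $\overline x$ and $\underline x$ solve the linear problems

$$-\overline x''+q_0\overline x=C_0,\qquad-\underline x''+q_0\underline x=\phi(\cdot,\overline x)+q_0\overline x,$$

with the boundary conditions of (1).

**Theorem 5** *Assume (C₁)–(C₄). The two-step process has a fixed point $z\le x^*$ such that, for every continuous $x_0\le\underline x$,*

$$x_n\to x^*\ \text{ for every odd }k,\qquad x_n\to z\ \text{ for every even }k.$$

*Moreover, $z=x^*$ if and only if the statements of Theorem 1 hold.*

Thus the single two-step orbit of $\underline x$ decides global convergence for all $k$. When the criterion fails, every even $k$ converges to a false solution from an open set of starting functions.

**Proof:** Put $\bar u=\overline x-x^*$, $\bar\ell=\underline x-x^*$, $\tilde L=L+q_0$ and $\tilde f(y)=f(y)-q_0y$. The map $\tilde f$ is isotone, and the definitions give

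$$\tilde L\bar u+\tilde f(y)\ge0\quad\text{for all }y,\qquad \tilde L\bar\ell+\tilde f(\bar u)=0.$$

In particular, $\bar\ell\le0\le\bar u$. We also have

$$Q(a,y,v)=\tilde Lv+\tilde f(y)+(p(a)-q_0)(v-y).$$

It follows that $(\bar\ell,\bar u)$ is a bracket and that, for every $a$,

$$y\le\bar u\ \Longrightarrow\ T_ay\le\bar u,\qquad\quad \bar\ell\le y\le\bar u\ \Longrightarrow\ T_ay\ge\bar\ell. \tag{8}$$

Let $(\ell,u)$ be the limit of (6) started at $(\bar\ell,\bar u)$, and put $z=x^*+\ell$. By (8), both members of any exact bracket lie in $[\bar\ell,\bar u]$. By (7), they then lie in $[\ell,u]$. Hence $z=x^*$ is equivalent to statement (b) of Theorem 1.

Let $\mathcal Z=\{a:\ a\le\ell,\ a\le S_2a\}$. If $a\le\bar\ell$, then (5) and (8) give $0\le T_aa\le\bar u$ and $S_2a\ge\bar\ell$. So all the starting errors under consideration belong to $\mathcal Z$.

Fix $a\in\mathcal Z$ and write $y_j=T_a^ja$. By Lemma 2 i), $f(y)-p(a)y$ is isotone on $\{y\ge a\}$, so $T_a$ reverses order there. The same lemma gives

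$$Q(a,y,u)\le Q(\ell,\ell,u)=0\quad\text{if }a\le y\le\ell,\qquad Q(a,y,\ell)\ge Q(\ell,u,\ell)=0\quad\text{if }y\ge u .$$

Thus $T_ay\ge u$ in the first case, and $T_ay\le\ell$ in the second. Starting from $y_0\le y_2$, induction yields

$$a=y_0\le y_2\le y_4\le\dots\le\ell\le0\le u\le\dots\le y_3\le y_1. \tag{9}$$

*Even $k$.* The pair $(y_k,y_{k+1})$ is a bracket, because

$$Q(y_k,y_k,y_{k+1})\ge Q(a,y_k,y_{k+1})=0,$$

$$Q(y_k,y_{k+1},y_k)\le Q(a,y_{k+1},y_k)\le Q(a,y_{k-1},y_k)=0.$$

Lemma 3 gives $S_2y_k\ge y_k$, so $S_k$ maps $\mathcal Z$ into itself. The errors $a_n=x_n-x^*$ therefore remain below $\ell$. On the other hand, $a_1\ge S_2a_0\ge\bar\ell$, so Lemma 3 gives $a_{n+1}\ge\ell_n$. Since $\ell_n\to\ell$, we obtain $a_n\to\ell$.

*Odd $k$.* By (9), $b=y_k$ satisfies $b\ge0$ and

$$Lb+f(b)=f(y_k)-f(y_{k-1})-p(a)(y_k-y_{k-1})\ge0.$$

From here the classical monotone argument applies [12, 19]. Suppose that $y\in\mathcal D$, $0\le y\le b$ and $Ly+f(y)\ge0$. Then $\hat y=T_by$ satisfies

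$$0\le\Gamma_b[p(b)y-f(y)]=\hat y=y-\Gamma_b[Ly+f(y)]\le y,$$

$$L\hat y+f(\hat y)=p(b)(y-\hat y)-[f(y)-f(\hat y)]\ge0 .$$

So all subsequent iterates, including the inner ones, decrease and remain nonnegative. By Lemma 2 iv), they converge in norm to some $y$ with $y=T_yy$. This means that $Ly+f(y)=0$, and so $y=0$. □

### 3.2 Scalar equations

In one dimension we can describe the dependence on $k$ completely. Put $\kappa_1=\infty$, and $\kappa_k=2$ for even $k$. For odd $k\ge3$ put

$$\kappa_k=\min\left\{\frac{(\tau+1)(\tau^2-1)}{\tau^2-\tau-1-\tau^{3-k}}\ :\ \tau>1,\ \ \tau^2-\tau-1>\tau^{3-k}\right\}.$$

These minima decrease strictly with $k$. For $k=3$ the quotient equals $(\tau-2)+4+3/(\tau-2)$. The identity

$$5(\tau+1)(\tau^2-1)-32(\tau^2-\tau-1)=(\tau-3)^2(5\tau+3)$$

and the choice $\tau=3$ give $32/5<\kappa_k\le32/(5-3^{3-k})$. Hence

$$4+2\sqrt3=\kappa_3>\kappa_5>\kappa_7>\cdots\longrightarrow 32/5 .$$

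**Theorem 6** *Let $F\in C^1(\mathbb R)$ be convex, with $F'>0$ and with a zero. Let $\mathcal G$ be the set of $k$ for which (2) is globally convergent, and let $\kappa=\sup F'/\inf F'\in[1,\infty]$.*

*i) $\mathcal G$ consists of all positive integers, or of all odd ones, or of the odd ones up to some odd number. Each of these sets occurs.*

*ii) If $\kappa<\kappa_k$, then $k\in\mathcal G$. For $k\ge2$, the constant $\kappa_k$ cannot be increased.*

The order in which the odd values fail is that of Sharkovskii [15]. The extremal maps below are skew tent maps, whose periodic orbits are classical [10].

**Proof:** Take $x^*=0$. From $a\ge0$ the process converges monotonically, as at the end of the previous proof. The map $S_k$ is continuous and $S_ka=o(a)$ as $a\to0$. If $S_ka>a$ for all $a<0$, then a negative orbit increases, and it either becomes nonnegative or tends to $0$. Together with the intermediate value theorem, this gives

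$$k\notin\mathcal G\iff S_ka\le a\text{ for some }a<0\iff S_ka=a\text{ for some }a<0. \tag{10}$$

For $a<0$, the function $T=T_a$ is concave, has its maximum at $a$, and vanishes at $0$. Write $y_j=T^ja$. Then $y_1\ge0$, so $1\in\mathcal G$.

If $y_2\ge a$, then $T$ maps $[a,0]$ into $[0,y_1]$, and $[0,y_1]$ into $[y_2,0]\subset[a,0]$. In that case all odd iterates are nonnegative, and $y_j\ge y_2$ for $j\ge1$. Hence $2\in\mathcal G$ implies that every $k$ belongs to $\mathcal G$. If $2\notin\mathcal G$, then no even $k$ does, by (10).

Suppose that $k\notin\mathcal G$ is odd, and take $a<0$ with $y_k=a$. The preceding paragraph forces $y_2<a$. Then $y_{k+2}=y_2<a$, and so $k+2\notin\mathcal G$. Thus $\mathcal G$ has one of the stated forms.

*The bounds.* Let $\kappa<\infty$ and $k\notin\mathcal G$. If $k$ is even, we may take $k=2$. Choose $a<0$ with $y_k=a$, and rescale so that $a=-1$. Put

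$$\sigma=1-\frac{\inf F'}{F'(a)},\qquad \tau=\frac{\sup F'}{F'(a)}-1,\qquad\text{so that}\qquad\kappa=\frac{1+\tau}{1-\sigma}.$$

The slopes of $T$ lie in $[0,\sigma]$ to the left of $-1$, and in $[-\tau,0]$ to the right. Thus $y_1\le\tau$ and $y_2\ge-\tau y_1$. For $k=2$ this gives $\tau\ge1$, and hence $\kappa\ge2$.

For odd $k$ we have $y_2<-1$, so $\tau>1$. Moreover, $y_3<0$. Otherwise concavity would give $T[y_2,0]\subset[0,y_1]$, and all odd iterates would be nonnegative. From $y_3\ge y_1-\sigma(-1-y_2)$ we obtain

$$0<|y_3|\le(\sigma\tau-1)y_1-\sigma\le\sigma\tau^2-\tau-\sigma .$$

The last step uses $\sigma\tau>1$, which follows from the first two inequalities.

Whenever $-1\le y_j\le0$, we have $\tau^2y_j\le y_{j+2}\le0$. Some odd iterate of index at most $k$ is $\le-1$, so $\tau^{k-3}|y_3|\ge1$. Therefore

$$\sigma\ge\frac{\tau+\tau^{3-k}}{\tau^2-1}, \tag{11}$$

which gives $\kappa\ge\kappa_k$.

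*Optimality.* For $\tau>1$ and $0\le\sigma<1$, let

$$T(y)=-\tau y\quad(y\ge-1),\qquad T(y)=\tau+\sigma(y+1)\quad(y\le-1).$$

The orbit of $-1$ has $y_2=-\tau^2<-1$ and $y_3=\tau+\sigma-\sigma\tau^2$. If $k$ is odd and (11) is strict, let $j\le k$ be the least odd index $\ge3$ with $\tau^{j-3}|y_3|>1$. Then $y_j=\tau^{j-3}y_3<-1$.

These strict inequalities persist if we replace $T$ by a uniformly close concave $C^1$ function $\tilde T$ with slopes in $[-\tau,\sigma]$, $\tilde T'(-1)=0$ and $\tilde T(0)=0$. For $F(y)=y-\tilde T(y)$ we have $T_{-1}=\tilde T$ and $\kappa\le(1+\tau)/(1-\sigma)$.

For even $k$, take $\sigma=0$ and $\tau$ close to $1$. For odd $k$, take the minimizing $\tau$ and $\sigma$ slightly above the bound (11). By (10) and the form of $\mathcal G$, this gives $k\notin\mathcal G$ with $\kappa$ arbitrarily close to $\kappa_k$.

A linear $F$ realizes the first set in i). An example with $2\notin\mathcal G$ and $\kappa<32/5$ realizes the second. For odd $m$, an example with $m+2\notin\mathcal G$ and $\kappa<\kappa_m$ realizes $\{1,3,\dots,m\}$. □

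These examples satisfy (D₁)–(D₂). Hence "even" cannot be replaced by "odd" in Theorem 1(c).

### 3.3 The domain of parameters for conservative problems

The scalar constants $\kappa_2$ and $\kappa_3$ remain the exact thresholds for extraneous fixed points of problem (1).

**Theorem 7** *Assume (C₁)–(C₃) and $-\phi_x\le q_1$. Put $\kappa=(\pi^2+q_1)/(\pi^2+q_0)$.*

*i) If $\kappa\le2$, then (2) is globally convergent for every $k$.*

*ii) If $\kappa<4+2\sqrt3$, then the three-step process has no extraneous fixed point.*

*Neither constant can be increased within this class of $t$-dependent forces.*

**Proof:** *i)* By increasing $q_1$, we may assume that $q_1=\pi^2+2q_0>q_0$. For an exact bracket, $d=u-\ell\ge0$ satisfies

$$Ld=f(u)-f(\ell)-2p(\ell)d\le(q_1-2q_0)d=\pi^2d .$$

The inequality is strict wherever $d>0$. Indeed, equality would require $p(\ell)=q_0$ and also, by continuity of $\phi_x$, $p(\ell)=q_1$. Since $\int_0^1(Ld-\pi^2d)\,\omega=0$, we obtain $d=0$. Theorem 1 applies.

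*ii)* Suppose that $S_3a=a\neq0$. Put $y_j=T_a^ja$, $\tilde L=L+q_0$, $b=q_1-q_0$ and $\alpha=p(a)-q_0\in[0,b]$. Define pointwise

$$H(s)=f(a+s)-f(a)-p(a)s\ge0 .$$

For $s\ge0$, the function $H$ is nondecreasing and $H(s)\le(b-\alpha)s$. For $s\le0$, we have $H(s)\le\alpha|s|$.

The differences $d=y_1-y_3=y_1-a$ and $g=y_1-y_2$ satisfy

$$(\tilde L+\alpha)g=H(d),\qquad(\tilde L+\alpha)d=H(d-g).$$

Hence $d,g\ge0$. Since $a\ne0$, we have $d\not\equiv0$, and positivity of the Green function gives $d>0$ on $(0,1)$.

On a component of $\{d>g\}$ we would have $(\tilde L+\alpha)(d-g)=H(d-g)-H(d)\le0$, with $d-g$ vanishing at both ends. Multiplying by $d-g$ and integrating contradicts Wirtinger's inequality. Thus $g\ge d$, and

$$\tilde Ld\le\alpha(g-2d),\qquad\tilde Lg\le bd-\alpha(d+g). \tag{12}$$

We eliminate the unknown coefficient $\alpha$ by means of a convex function, in the spirit of [18]. Let $\psi(r)=1$ for $r\le2$, and continue $\psi$ by

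$$\frac{\psi'(r)}{\psi(r)}=\frac{r-2}{r^2-r+1}\qquad(r\ge2).$$

For $r>2$, direct computation gives

$$\psi-r\psi'=\frac{(r+1)\psi}{r^2-r+1},\qquad\psi''=\frac{3\psi}{(r^2-r+1)^2},\qquad\frac{\psi}{\psi'}=(r-2)+3+\frac3{r-2}\ge3+2\sqrt3 .$$

So $\Phi(d,g)=d\,\psi(g/d)$ is convex and homogeneous of degree one. Its partial derivatives $\Phi_d=\psi-r\psi'$ and $\Phi_g=\psi'$, where $r=g/d$, are locally Lipschitz and lie in $[0,1]$.

The function $Z=\Phi(d,g)$ is positive on $(0,1)$, tends to zero at both ends, and has a bounded, locally Lipschitz derivative. Convexity, Euler's identity and (12) give, almost everywhere,

$$\tilde LZ\le\Phi_d\,\tilde Ld+\Phi_g\,\tilde Lg\le\alpha d\,[(r-2)\Phi_d-(r+1)\Phi_g]+bd\,\psi'(r)\le\frac{b}{3+2\sqrt3}\,Z .$$

Here the square bracket vanishes for $r\ge2$ and is negative for $r<2$. Integrating against $\omega$ gives $b\ge(3+2\sqrt3)(\pi^2+q_0)$, that is, $\kappa\ge4+2\sqrt3$.

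*Optimality.* Let $F_0$ be one of the scalar examples of Theorem 6. Take $A=B=0$ and

$$\phi(t,x)=\pi^2x-\omega(t)F_0\big(x/\omega(t)\big).$$

Conditions (C₁)–(C₃) hold, with $x^*=0$ and $\kappa=\sup F_0'/\inf F_0'$. For real $a$ and $s$ we have

$$T_{a\omega}(s\omega)=\big(s-F_0(s)/F_0'(a)\big)\omega.$$

The scalar extraneous fixed points given by (10) therefore carry over to (1). □

## 4 On the resolution of a special kind of conservative problems

### 4.1 A particular case

We consider the example of [9] with a parameter $\lambda>0$:

$$x''=\lambda e^x,\qquad x(0)=x(1)=0. \tag{13}$$

Equivalently, this is $x''=e^x$ on an interval of length $\sqrt\lambda$. Conditions (C₁)–(C₄) hold with $q_0=C_0=0$, and

$$\overline x=0,\qquad\underline x(t)=\tfrac{\lambda}{2}\,t(t-1).$$

For $\lambda=1$, the function $\underline x$ is precisely the starting function chosen in [9].

**Theorem 8** *There is a number $\lambda^*$, with $4\pi^2<\lambda^*\le160$, such that the following holds for (13).*

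*i) If $0<\lambda<\lambda^*$, then (2) converges to $x^*$ for every $k$ and every $x_0\in C[0,1]$.*

*ii) If $\lambda\ge\lambda^*$, there is a function $z\ne x^*$ such that, from every continuous $x_0\le\lambda t(t-1)/2$, process (2) converges to $x^*$ for all odd $k$ and to $z$ for all even $k$.*

**Proof:** Let $\Lambda$ be the set of $\lambda>0$ for which the two-step process has an extraneous fixed point. By Theorems 1 and 5, it suffices to show that $\Lambda=[\lambda^*,\infty)$, with $\lambda^*$ in the stated range.

Let $\chi(d)=[1-(1+2d)e^{-d}]/d$, extended smoothly by $\chi(0)=-1$. A function $z$ is a two-step fixed point, with first inner iterate $v=z+d$, exactly when

$$v''=\lambda e^{v-d}(1+d),\qquad d''=-\lambda e^v\chi(d)\,d,\qquad v=d=0\ \text{ at }t=0,1. \tag{14}$$

It is extraneous exactly when $d\not\equiv0$.

The function $z$ of Theorem 5 is symmetric about $t=1/2$, being the limit of the two-step orbit of $\underline x$. By (5), it has $d\ge0$. The second equation of (14) can be read as a linear equation for $d$, so a nontrivial $d$ has only simple zeros. Hence $\lambda\in\Lambda$ if and only if (14) has a symmetric solution with $d>0$ on $(0,1)$. For such a solution $v$ is convex, and so $v\le0$.

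*Step 1: $\Lambda\subset(4\pi^2,\infty)$.* The function $J(d)=(1+2d)e^{-d}+d/4$ is concave on $[0,3/2]$ and convex on $[3/2,\infty)$. We have $J(3)>1.09$ and $0<J'(3)<0.01$, so the tangent at $3$ shows that $J>1$ on $[3/2,\infty)$. Since $J(0)=1$, concavity gives $J>1$ on $(0,3/2]$ too.

Thus $\chi<1/4$ on $[0,\infty)$. Integrating the second equation of (14) against $\omega$ gives $\pi^2<\lambda/4$.

*Step 2: $160\in\Lambda$.* Let $\lambda=160$ and $w=t(1-t)$, and suppose that $x_0\le-50w$. We show that the two-step process preserves this inequality. We use the formula

$$\int_0^1G(t,s)h(s)\,ds=\int_0^{1/2}\min(t,s)h(s)\,ds\qquad(t\le1/2),$$

valid for symmetric $h$. Put

$$\theta=\lambda\int_0^{1/2}s\,e^{-50w(s)}\,ds,\qquad\delta=\lambda\int_0^{1/2}s\,(1+50w(s))\,e^{-50w(s)}\,ds.$$

We have $50w(s)\ge40s$ on $[0,1/5]$ and $50w(s)\ge8$ on $[1/5,1/2]$. Therefore

$$\theta\le160\Big(\frac1{1600}+0.105\,e^{-8}\Big)<0.106,\qquad\delta\le160\Big(\frac3{1600}+0.945\,e^{-8}\Big)<0.351 .$$

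Let $x^{(1)}$ and $x^{(2)}$ be the inner iterates, and put $q=\lambda e^{x_0}$. By (8), $x^{(1)}\le0$. Hence

$$(x^{(1)})''=q\,(1+x^{(1)}-x_0)\le\lambda e^{x_0}(1-x_0)\le\lambda(1+50w)e^{-50w},$$

and so $x^{(1)}\ge-\delta$. Next,

$$(L+q)(-x^{(2)})=\lambda e^{x^{(1)}}-qx^{(1)}\ge\lambda e^{-\delta}.$$

Thus $-x^{(2)}\ge\lambda e^{-\delta}Y$, where $Y=(L+q)^{-1}\mathbf 1$.

We have $0\le Y\le w/2$ and $Y=w/2-L^{-1}(qY)$. Also $q\le\lambda e^{-50w}$, and $\min(t,s)(1-s)\le w(t)$ for $s,t\le1/2$. These facts give $Y\ge(1-\theta)w/2$. Consequently

$$-x^{(2)}\ge80\,e^{-0.351}(0.894)\,w\ge50w .$$

The closed set $\{x\le-50w\}$ is therefore invariant. It does not contain $x^*$, because $x_0=x^*$ would give $x^*=x^{(1)}\ge-\delta$, whereas $50w(1/2)=12.5$. So the two-step process is not globally convergent, and Theorem 1 gives $160\in\Lambda$.

*Step 3: $\Lambda$ is a closed half-line.* For $s>0$, solve

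$$V''=e^{V-W}(1+W),\qquad W''=-e^V\chi(W)W,\qquad V(0)=V'(0)=W'(0)=0,\quad W(0)=s.$$

Let $U$ be the set of $s$ for which $W$ has a positive zero in its interval of existence, and let $r=r(s)$ be the first one. This zero is simple, so $U$ is open and

$$\lambda(s)=4r^2e^{V(r)}$$

is continuous on $U$. The substitution

$$v(t)=V(r(2t-1))-V(r),\qquad d(t)=W(r(2t-1))$$

gives a symmetric solution of (14) with $d>0$ on $(0,1)$, $d(1/2)=s$ and $\lambda=\lambda(s)$. Every such solution arises in this way, with $4r^2=\lambda e^{v(1/2)}$. Hence $\Lambda=\lambda(U)$.

We claim that $\{s\in U:\lambda(s)\le M\}$ is compact for each $M$. The corresponding solutions satisfy $|v''|\le M$ and $|d''|\le M$. Any sequence of them thus has a subsequence converging in $C^1$ to a symmetric solution of (14) with $d\ge0$ and $\lambda\in[4\pi^2,M]$.

At a positive maximum of $d$ we have $\chi(d)\ge0$, which forces $d>1$. So the limit is nontrivial, and it is positive on $(0,1)$. Its value $d(1/2)$ belongs to $U$, which proves the claim.

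By Step 2, $U$ is nonempty. By the claim, $\lambda(\cdot)$ attains a minimum $\lambda^*$. It is also unbounded on the component of $U$ that contains a minimizer, since otherwise that open interval would lie in a compact subset of $U$. The intermediate value theorem gives $\Lambda=[\lambda^*,\infty)$. Steps 1 and 2 give the bounds. □

In case ii), with even $k$, we have $\|x_{n+1}-x_n\|\to0$ although $F(x_n)\to F(z)\ne0$. A stopping test based only on consecutive outer iterates would therefore accept a wrong answer.

### 4.2 The finite difference scheme

Let $h=1/(N+1)$, and let $\mathsf A=\operatorname{tridiag}(-1,2,-1)$. Up to a sign, which does not affect (2), the scheme of [9] applied to (13) is

$$F(\mathbf x)=\mathsf A\mathbf x+\lambda h^2(e^{x_1},\dots,e^{x_N})^t=0 .$$

The Jacobian is isotone and is an irreducible nonsingular M-matrix, with $0<F'(\mathbf x)^{-1}\le\mathsf A^{-1}$. So (D₁)–(D₂) hold, and Theorem 1 applies for every $N$ and $\lambda$.

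Step 1 also carries over. An extraneous two-step fixed point $\mathbf z\le\mathbf x^*$, with first inner iterate $\mathbf v=\mathbf z+\mathbf d$, has $0\ne\mathbf d\ge0$. It satisfies $\mathsf A\mathbf v\le0$, and hence $\mathbf v\le0$. Moreover,

$$(\mathsf A\mathbf d)_j=\lambda h^2e^{v_j}\chi(d_j)\,d_j .$$

Multiplying by $\sin(\pi jh)$ and summing gives $\lambda>16h^{-2}\sin^2(\pi h/2)\ge32$.

Consequently, for $0<\lambda\le32$, process (2) converges on every uniform mesh, for every $k$ and from every starting vector. This includes the case $\lambda=1$ of [9], where $k$ can therefore be chosen by efficiency alone.

## 5 Conclusion

For conservative problems satisfying (C₁)–(C₃), and for systems satisfying (D₁)–(D₂), the fixed points of the two-step process decide whether the frozen derivative can be used any number of times from any starting point. For problem (1) under the additional condition (C₄), a single orbit decides this, and failure separates the even and odd values of $k$. For $x''=\lambda e^x$ the change occurs at one value $\lambda^*$, which we have bounded but not computed.

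The ordering of the odd values of $k$ has been proved here only for scalar equations. We do not know whether it holds for (1), nor whether Theorem 7 ii) can be strengthened to global convergence.

## References

[1] H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, *SIAM Rev.*, 18 (1976), 620–709.

[2] S. Amat, S. Busquier and Á. A. Magreñán, Reducing chaos and bifurcations in Newton-type methods, *Abstr. Appl. Anal.*, 2013, Article ID 726701.

[3] A. Baluev, On the method of Chaplygin (Russian), *Dokl. Akad. Nauk SSSR*, 83 (1952), 781–784.

[4] S. Chatterjee, G. Chakraborty and S. Ghora, Dynamics of damped Traub's method applied to polynomials with two distinct roots, arXiv:2611.40910 (2026).

[5] W. A. Coppel, The solution of equations by iteration, *Proc. Cambridge Philos. Soc.*, 51 (1955), 41–43.

[6] E. N. Dancer and P. Hess, Stability of fixed points for order-preserving discrete-time dynamical systems, *J. Reine Angew. Math.*, 419 (1991), 125–139.

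[7] N. Doikov, E. M. Chayti and M. Jaggi, Second-order optimization with lazy Hessians, *Proc. 40th ICML*, PMLR 202 (2023); arXiv:2212.00781.

[8] D. Guo and V. Lakshmikantham, Coupled fixed points of nonlinear operators with applications, *Nonlinear Anal.*, 11 (1987), 623–632.

[9] M. A. Hernández-Verón, E. Martínez and C. Teruel, Semilocal convergence of a k-step iterative process and its application for solving a special kind of conservative problems, *Numer. Algorithms*, 76 (2017), 309–331.

[10] S. Ito, S. Tanaka and H. Nakada, On unimodal linear transformations and chaos II, *Tokyo J. Math.*, 2 (1979), 241–259.

[11] R. Kalaba, On nonlinear differential equations, the maximum operation, and monotone convergence, *J. Math. Mech.*, 8 (1959), 519–574.

[12] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York (1970).

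[13] F. A. Potra, Newton-like methods with monotone convergence for solving nonlinear operator equations, *Nonlinear Anal.*, 11 (1987), 697–717.

[14] V. E. Shamanskii, A modification of Newton's method, *Ukrainian Math. J.*, 19 (1967), 118–122.

[15] A. N. Sharkovskii, Coexistence of cycles of a continuous map of the line into itself (Russian), *Ukrain. Mat. Zh.*, 16 (1964), 61–71.

[16] J. F. Traub, *Iterative Methods for the Solution of Equations*. Prentice-Hall, Englewood Cliffs (1964).

[17] E. R. Vrscay and W. J. Gilbert, Extraneous fixed points, basin boundaries and chaotic dynamics for Schröder and König rational iteration functions, *Numer. Math.*, 52 (1988), 1–16.

[18] H. F. Weinberger, Invariant sets for weakly coupled parabolic and elliptic systems, *Rend. Mat.*, 8 (1975), 295–310.

[19] M. A. Wolfe, Extended iterative methods for the solution of operator equations, *Numer. Math.*, 31 (1978), 153–174.
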